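\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Product-networks from undirected graphs:\\ capacity over finite groups and monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tripathy and Ramamoorthy associate a sum-network with a simple undirected graph. Their analysis reorders the summands and subtracts those that are counted twice. We ask for the zero-error capacity of the same networks when the terminals demand an ordered product in a finite monoid, where neither step need be possible. For every finite group, every graph and every order of the sources, we show that the capacity is given by an explicit linear program, in which the group enters only through its order and the order of its center. We also classify all finite monoids. On $d$-regular graphs, in any order, the capacity is $1$, $\Theta(1/\log d)$ or $\Theta(1/d)$, according to an algebraic criterion. For commutative monoids with a nontrivial subgroup we find the leading constant. For commutative monoids that are unions of groups, such as a finite field under multiplication, we find the exact capacity on graphs of integer maximum density. All upper bounds hold for arbitrary nonlinear codes.
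\end{abstract}

\section{Introduction}

In network function computation, the terminals of a directed acyclic network demand a function of the messages generated at its sources. General functions have been studied for networks with one terminal \cite{appu11}. For several terminals, the literature has concentrated on \emph{sum-networks}, in which the demand is a sum over a finite field \cite{ram08,raiDey12} or over a finite abelian group \cite{raiDeyShenvi09}. Connecting every source to every terminal does not ensure that the sum can be delivered at rate one. In fact, every positive rational number is the capacity of some sum-network \cite{raiDas13}.

The work closest to ours is that of Tripathy and Ramamoorthy \cite{tr14}, who construct a sum-network from a simple graph. Each vertex of the graph becomes a bottleneck link, and each edge becomes a source that feeds two bottlenecks. A terminal that hears both of them counts this source twice. To prove their upper bound, they show that the terminal can isolate the source by a subtraction. Their code delivers the source so that it can be subtracted. For a $d$-regular graph the resulting capacity is $2/(2+d)$ over every finite field. Reference \cite{tr18} extends the construction to incidence structures, again over finite fields.

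These networks therefore measure the cost of double counting, but they have been analyzed only for operations that can be undone and reordered. A maximum, a saturating counter and a product of field elements cannot be undone. A composition of permutations cannot be reordered. Double counting is harmless for a maximum, which is the basis of duplicate-insensitive aggregation in sensor networks \cite{nath04}. In this work we ask what it costs for an arbitrary associative operation with an identity on a finite set, i.e., for a finite monoid $M$.

\subsection{Main Contributions}
The results concern zero-error codes for Construction 1 of \cite{tr14} with unit-capacity edges. Let $\rho$ be the largest ratio of edges to vertices in a subgraph of the underlying graph.

\noindent$\bullet$ For every finite group $\Gamma$, every graph and every order of the sources, the reciprocal of the capacity is the value of an explicit linear program (Theorems \ref{thm:group_ub} and \ref{thm:group_ach}). The group enters only through $\theta=\log|\Gamma/Z|/\log|\Gamma|$, where $Z$ is its center.

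\noindent$\bullet$ We classify all finite monoids on $d$-regular graphs (Theorem \ref{thm:class}). The capacity is $1$ if $M$ is commutative and idempotent. It is $\Theta(1/\log d)$ for the other monoids that have only trivial subgroups and satisfy a weak commutativity condition, which we call tameness. It is $\Theta(1/d)$ in all remaining cases. If $M$ is tame and its largest subgroup has order $g\ge2$, the capacity is asymptotic to $2\log|M|/(d\log g)$. None of these statements depends on the order of the sources.

\noindent$\bullet$ If $M$ is a union of groups with central idempotents and $\rho$ is an integer, the capacity under the best order is exactly $\log|M|/\log\sum_f|\Gamma_f|^{1+\rho}$, where $\Gamma_f$ runs over the maximal subgroups (Theorems \ref{thm:subgroups} and \ref{thm:clifford}).

\noindent$\bullet$ The same three classes of monoids govern arbitrary connected networks with $N$ sources. The worst-case capacity is respectively $1$, $\Theta(1/\log N)$ and $O(N^{-1/2})$ (Corollary \ref{cor:all}).

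Section \ref{sec:setup} describes the model. Groups are treated in Section \ref{sec:groups} and general monoids in Section \ref{sec:monoids}. Section \ref{sec:comp} relates the results to earlier work, and Section \ref{sec:concl} lists the questions that we leave open.

\section{Problem formulation}
\label{sec:setup}
A \emph{product-network} is a finite directed acyclic graph with unit-capacity edges, a linearly ordered set of sources without incoming edges, and a set of terminals without outgoing edges. It is \emph{connected} if each source has a path to each terminal.

Let $M$ be a finite monoid with identity $1$, and let $m=|M|\ge2$. In an $(r,l)$ network code, source $s$ holds a message $X_s\in M^r$. Each edge carries an element of $M^l$, which may be any function of the inputs at its tail. For all values of the messages, each terminal must output their coordinatewise product, taken in the order of the sources. The capacity $C$ is the supremum of $r/l$ over all such codes. It is convenient to work with the \emph{load}
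\[
\tau=\frac{\log m}{C},
\]
which is the number of bits per edge needed for one product. Logarithms are to base $2$.

A subgroup of $M$ is a subset that is a group under the operation of $M$. Its identity is an idempotent $f=f^2$, not necessarily $1$. Each idempotent $f$ is the identity of a unique maximal subgroup $\Gamma_f$, and these are pairwise disjoint. We put $g=\max_f|\Gamma_f|$. A \emph{semilattice} is a commutative monoid all of whose elements are idempotent. A \emph{Clifford monoid} is a union of subgroups in which the idempotents commute with all elements. There, if $x^0$ denotes the idempotent with $x\in\Gamma_{x^0}$, we have $(xy)^0=x^0y^0$ \cite[Ch.~4]{howie95}.

For $a\in M$, the set $(Ma)^tM$ consists of the elements that can be written as a product containing $t$ factors $a$. These sets are ideals and decrease with $t$. Once two consecutive ones agree, all later ones do. Hence they equal a fixed ideal $J_a$ for all $t\ge m$. We call $M$ \emph{tame} if
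\begin{equation}
\label{eq:tame}
\alpha\,ay\,\beta=\alpha\,ya\,\beta\qquad\text{for all }a,y\in M\text{ and }\alpha,\beta\in J_a .
\end{equation}
Thus a factor can be moved as long as many copies of it remain on both sides. Commutative monoids are tame, and a group is tame only if it is abelian.

We use two standard inequalities, in the manner of direct-sum arguments in communication complexity \cite{cswy01}. Both also hold conditionally.
\begin{itemize}
\item[(F1)] If $B_1,\dots,B_k$ are independent, then $I(Y;B_1,\dots,B_k)\ge\sum_j I(Y;B_j)$.
\item[(F2)] If $Y$ and $Y'$ are independent given $X$, then $I(Y;X)+I(Y';X)\ge I(Y,Y';X)$.
\end{itemize}

\section{Construction and capacity over finite groups}
\label{sec:groups}
\subsection{Construction}
We recall Construction 1 of \cite{tr14}. Let $G=(V,E)$ be a simple graph with at least one edge and maximum degree $\Delta$. Writing $E(U)$ for the set of edges inside $U$, its \emph{maximum density} is
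\[
\rho=\max_{\emptyset\ne U\subseteq V}|E(U)|/|U| .
\]
A $d$-regular graph has $\rho=d/2$. The sources are the elements of $V\cup E$, in some linear order. For $i\in V$ let $A_i=\{i\}\cup\{e\in E:i\in e\}$. The network has the following edges.
\begin{enumerate}
\item For each $i\in V$ there is a bottleneck edge, whose tail is fed by the sources in $A_i$.
\item Terminal $t_i$, $i\in V$, is fed by bottleneck $i$. Terminal $t_e$, $e=\{i,j\}\in E$, is fed by bottlenecks $i$ and $j$. Terminal $t_\star$ is fed by all the bottlenecks.
\item A source that does not yet have a path to a terminal is joined to it by a direct edge.
\end{enumerate}
Since $G$ is simple, $A_i\cap A_j=\{e\}$ for $e=\{i,j\}$.

Let $Y_i$ be the message on bottleneck $i$. It is a function of $(X_s)_{s\in A_i}$. By setting the sources outside $A_i$ to $1$ and considering $t_i$, we see that $Y_i$ determines the ordered product $P_i$ of the sources in $A_i$. In particular $l\ge r$, so we may assume that all other edges forward their inputs. A code is then specified by the $Y_i$.

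A \emph{run} of $i$ is a maximal interval of the source order contained in $A_i$. The ordered product over a run $R$ is denoted by $X_R$. One run of $i$ contains the source $i$. The others are called \emph{plain}, and $\mathcal R_i$ is the set of them. Runs of different vertices are regarded as distinct even if they coincide as sets. Each edge thus lies in exactly two runs. The following facts are proved in the Appendix.

\begin{claim}
\label{cl:runs}
(a) The runs can be colored red and blue so that the two runs containing any edge have different colors. (b) Some vertex has more than $\rho$ runs.
\end{claim}

In the rest of this section $M=\Gamma$ is a group with center $Z$. A bar denotes reduction modulo the center, and $\theta=\log|\Gamma/Z|/\log|\Gamma|$. Let $L^*$ be the minimum of $L$ in the following linear program. It has variables $u_{ie}\in[0,\theta]$ and $z_{ie}\in[0,1-\theta]$ for $i\in e\in E$, and $\mu_R\ge0$ for each plain run $R$.
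\begin{align}
&u_{ie}+u_{je}\ge\theta,\quad z_{ie}+z_{je}\ge1-\theta &&\text{for } e=\{i,j\}\in E,\label{eq:lp1}\\
&\mu_R\le u_{ie} &&\text{for } R\in\mathcal R_i,\ e\in R,\label{eq:lp2}\\
&1+\sum_{e\ni i}(u_{ie}+z_{ie})+\sum_{R\in\mathcal R_i}(\theta-\mu_R)\le L &&\text{for } i\in V.\label{eq:lp3}
\end{align}

\subsection{Upper bound on the capacity}
In the next two lemmas the messages range over an arbitrary finite group, such as $\Gamma^r$. The \emph{profile} of $i$ is the tuple consisting of $P_i$ and the $\bar X_R$ for $R\in\mathcal R_i$. It also determines $\bar X_R$ for the remaining run of $i$.

\begin{lemma}
\label{lem:profile}
Terminal $t_i$ can compute the product if and only if $Y_i$ determines the profile of $i$.
\end{lemma}
\begin{proof}
Suppose that $t_i$ can compute the product, and take two inputs on $A_i$ with the same $Y_i$. They have the same $P_i$. Choose a source between two successive runs of $i$, give it the value $y$, and set the other sources outside $A_i$ to $1$. For the first input, let $a$ and $b$ be the products of the runs before and after this source. Define $a'$ and $b'$ likewise for the second input. Then $ayb=a'yb'$ for all $y$. Taking $y=1$ gives $c:=a'^{-1}a=b'b^{-1}$, and then $cy=yc$ for all $y$. So $\bar a=\bar a'$. This holds at every gap, and hence each $\bar X_R$ is the same for the two inputs.

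Conversely, given the profile, choose for each run $R$ of $i$ a \emph{representative} $X'_R$ with $\bar X'_R=\bar X_R$, in such a way that the representatives multiply to $P_i$. Then $X'_R=X_Rc_R$, where the $c_R$ are central and have product $1$. A word that contains each $X_R$ exactly once therefore keeps its value when the $X_R$ are replaced by their representatives. The demanded product is such a word in the $X_R$ and the sources that $t_i$ receives directly.
\end{proof}

The next lemma is the noncommutative form of the subtraction step of \cite{tr14}.

\begin{lemma}
\label{lem:edge}
Let $e=\{i,j\}$, and suppose that $Y_i$ and $Y_j$ determine the profiles of $i$ and $j$. Then $t_e$ can compute the product if and only if $(Y_i,Y_j)$ determines $X_e$.
\end{lemma}
\begin{proof}
The two runs containing $e$ are intervals that meet only in $e$. So either one of them is $\{e\}$, or $e$ ends one and begins the other. In both cases they can be named $R$ and $R'$ so that the product over their union is $X_RX_e^{-1}X_{R'}$. All the other runs of $i$ and $j$ are disjoint from this union and from each other. Thus the demanded product is a word containing $X_e^{-1}$, each run product of $i$ and of $j$, and each source outside $A_i\cup A_j$, all exactly once. After passing to representatives it has the form $aX_e^{-1}b$, where $a$ and $b$ are determined by $Y_i$, $Y_j$ and the sources outside $A_i\cup A_j$. This proves sufficiency. For necessity, set those sources to $1$ and solve for $X_e$.
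\end{proof}

\begin{theorem}
\label{thm:group_ub}
For every finite group, graph and order of the sources, $C\le1/L^*$.
\end{theorem}
\begin{proof}
Consider an $(r,l)$ code, and let the messages be independent and uniform on $\Gamma^r$. We measure information in units of $r\log|\Gamma|$, so that $H(Y_i)\le l/r$. Fix coset representatives for $Z$ in $\Gamma$. Then $X_e$ is equivalent to a pair $(\bar X_e,W_e)$ of independent uniform variables, with $W_e\in Z^r$. Put
\[
u_{ie}=I(Y_i;\bar X_e)\le\theta,\qquad z_{ie}=I(Y_i;X_e\mid\bar X_e)\le1-\theta .
\]
For $R\in\mathcal R_i$ let $e_R$ be an edge of $R$ that minimizes $u_{ie}$, and let $\mu_R$ be this minimum. Then \eqref{eq:lp2} holds.

Fix $i$. Let $B$ consist of $P_i$, the $\bar X_R$ for $R\in\mathcal R_i$, and the $X_e$ for those edges $e\ni i$ that are not of the form $e_R$ with $R\in\mathcal R_i$. The components of $B$ and the variables $W_{e_R}$, $R\in\mathcal R_i$, are mutually independent. Indeed, $P_i$ is uniform given all edge sources because it contains the factor $X_i$. Similarly, $\bar X_R$ is uniform given $W_{e_R}$ and all edge sources other than $e_R$. Note also that $B$ determines each $\bar X_{e_R}$. By the chain rule and (F1),
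\[
H(Y_i)\ge I(Y_i;B)+\sum_{R\in\mathcal R_i}I(Y_i;W_{e_R}\mid B).
\]
Each term of the sum equals $I(Y_i,B;W_{e_R})$, which is at least $I(Y_i,\bar X_{e_R};W_{e_R})=z_{ie_R}$. We bound $I(Y_i;B)$ by (F1) and Lemma \ref{lem:profile}. The component $P_i$ contributes $1$, each $\bar X_R$ contributes $\theta$, and each $X_e$ in $B$ contributes $u_{ie}+z_{ie}$. Adding these terms gives \eqref{eq:lp3} with $L=l/r$.

Now let $e=\{i,j\}$. Given $X_e$, the messages $Y_i$ and $Y_j$ are independent. Together they determine $X_e$ by Lemma \ref{lem:edge}. Applying (F2), with and without conditioning on $\bar X_e$, we obtain
\[
z_{ie}+z_{je}\ge1-\theta,\qquad u_{ie}+z_{ie}+u_{je}+z_{je}\ge1 .
\]
If $\delta=\theta-u_{ie}-u_{je}$ is positive, then $z_{ie}+z_{je}\ge1-\theta+\delta$. In that case we transfer a total amount $\delta$ from $z_{ie}$ to $u_{ie}$ and from $z_{je}$ to $u_{je}$, keeping both $z$-variables nonnegative. This enforces \eqref{eq:lp1}. It preserves \eqref{eq:lp2}, \eqref{eq:lp3} and the ranges of the variables. Hence $l/r\ge L^*$.
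\end{proof}

\subsection{Achievability scheme}
Take an optimal solution of the linear program and the coloring of Claim \ref{cl:runs}(a). As in \cite{tr14}, each edge source is divided between its two bottlenecks. The coloring lets us align the pieces within a run, which saves one piece. Bottleneck $i$ sends its profile and, for each red run $R$ of $i$ and each edge $e\in R$,
\begin{itemize}
\item the first $\lceil ru_{ie}/\theta\rceil$ coordinates of $\bar X_e$, and
\item the first $\lceil rz_{ie}/(1-\theta)\rceil$ coordinates of $W_e$.
\end{itemize}
For blue runs it uses the last coordinates instead. When $\theta=0$ or $\theta=1$, the item that concerns a trivial group is dropped.

\begin{theorem}
\label{thm:group_ach}
For every finite group, graph and order of the sources, $C=1/L^*$.
\end{theorem}
\begin{proof}
By \eqref{eq:lp1} and the coloring, $Y_i$ and $Y_j$ together contain all of $X_e$ for $e=\{i,j\}$. Lemmas \ref{lem:profile} and \ref{lem:edge} show that the terminals $t_i$ and $t_e$ are satisfied. Terminal $t_\star$ recovers every $X_e$, and then every $X_i$ from $P_i$.

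It remains to count the messages. In units of $r\log|\Gamma|$, the profile takes $1+\theta|\mathcal R_i|$ and the other items take $\sum_{e\ni i}(u_{ie}+z_{ie})+O(1/r)$. Let $R\in\mathcal R_i$ and $\theta>0$. By \eqref{eq:lp2}, there are $\lfloor r\mu_R/\theta\rfloor$ coordinates in which $\bar X_e$ is sent for \emph{every} $e\in R$. The product $\bar X_R$ of these values is in the profile, so one of them can be omitted. This saves $\mu_R-O(1/r)$. By \eqref{eq:lp3}, it suffices to take $l=rL^*+O(1)$. Letting $r\to\infty$ and using Theorem \ref{thm:group_ub} completes the proof.
\end{proof}

\begin{remark}
\label{rem:matching}
Suppose that there are $\nu$ edges that lie only in plain runs, no two in the same run. For such an edge $e=\{i,j\}$ with runs $R$ and $R'$, \eqref{eq:lp2} gives $u_{ie}+u_{je}+(\theta-\mu_R)+(\theta-\mu_{R'})\ge2\theta$. Summing \eqref{eq:lp3} over $i$ therefore yields
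\[
C\le\frac{|V|}{|V|+|E|+\theta\nu}.
\]
This is the bound of \cite{tr14} with an additional term for noncommutativity.
\end{remark}

\section{Capacity over finite monoids}
\label{sec:monoids}
\subsection{Upper bounds on the capacity}
We bound the capacity from above by bounding the load $\tau$ from below. The first bound comes from the subgroups of $M$.

\begin{theorem}
\label{thm:subgroups}
For every finite monoid, graph and order of the sources,
\[
\tau\ge\log\sum_{f}|\Gamma_f|^{1+\rho}\ge(1+\rho)\log g ,
\]
where $f$ ranges over the idempotents of $M$.
\end{theorem}
\begin{proof}
Consider an $(r,l)$ code and a set $U$ with $|E(U)|=\rho|U|$. For a sequence $\mathbf f=(f_1,\dots,f_r)$ of idempotents let $\Lambda_{\mathbf f}=\Gamma_{f_1}\times\dots\times\Gamma_{f_r}$. Let $K_i(\mathbf f)$ be the number of values taken by $Y_i$ when all messages lie in $\Lambda_{\mathbf f}$.

On such messages the code computes a group product, so Lemmas \ref{lem:profile} and \ref{lem:edge} apply. Fix the sources outside $U\cup E(U)$ to $\mathbf f$. Then $(Y_i)_{i\in U}$ determines $X_e$ for $e\in E(U)$, and hence $X_i$ for $i\in U$. It follows that
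\[
\prod_{i\in U}K_i(\mathbf f)\ge|\Lambda_{\mathbf f}|^{(1+\rho)|U|}.
\]
Different sequences $\mathbf f$ give different values of $Y_i$, since $Y_i$ determines $P_i\in\Lambda_{\mathbf f}$. By the inequality of arithmetic and geometric means,
\[
m^l\ge\frac1{|U|}\sum_{i\in U}\sum_{\mathbf f}K_i(\mathbf f)\ge\sum_{\mathbf f}|\Lambda_{\mathbf f}|^{1+\rho}=\Big(\sum_f|\Gamma_f|^{1+\rho}\Big)^r.\qedhere
\]
\end{proof}

The second bound comes from the order of the factors. Call $x,x'\in M^k$ \emph{equivalent} if
\[
y_0x_1y_1\cdots x_ky_k=y_0x'_1y_1\cdots x'_ky_k\qquad\text{for all }y_0,\dots,y_k\in M .
\]
Let $n(k)$ be the number of equivalence classes. Padding with $1$ shows that $n(k)$ is nondecreasing. The division into polynomial and exponential growth given by the next lemma and Claim \ref{cl:tame}(a) is in substance due to Tesson and Th\'erien \cite{tt05}. We prove the statements that we need.

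\begin{lemma}
\label{lem:order}
For every graph and order, $\tau\ge\log\rho$ if $M$ is not commutative, and $\tau\ge(\rho-1)/2$ if $M$ is not tame.
\end{lemma}
\begin{proof}
By Claim \ref{cl:runs}(b), some vertex $i$ has $k>\rho$ runs. The run products can take arbitrary values, and so can the sources between the runs, which $t_i$ receives directly. Hence $Y_i$ determines the class of the tuple of run products in each coordinate. This gives $\tau\ge\log n(k)$.

Suppose $ay\ne ya$. Consider the $k$ tuples with one entry $a$ and all other entries $1$. Two of them are distinguished by inserting $y$ between the two positions of $a$. So $n(k)\ge k$.

Suppose \eqref{eq:tame} fails for $a,y,\alpha,\beta$, and let $h=\lfloor k/2\rfloor$. Consider the $2^h$ tuples made of $h$ pairs, each equal to $(a,1)$ or $(1,a)$. Take two that differ in pair $p$. Insert $y$ inside pair $p$ and $1$ inside all other pairs, so that each of those evaluates to $a$. Since $\alpha\in(Ma)^{p-1}M$ and $\beta\in(Ma)^{h-p}M$, the remaining insertions can be chosen to make the two products $\alpha ay\beta$ and $\alpha ya\beta$. Hence $n(k)\ge n(2h)\ge2^h$.
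\end{proof}

The third bound shows that double counting has a cost even for commutative monoids without nontrivial subgroups.

\begin{lemma}
\label{lem:idem}
If $a^2\ne a$ for some $a\in M$ and $G$ is $d$-regular with $d\ge2$, then $\tau\ge\frac12\log(d/3)$ for every order.
\end{lemma}
\begin{proof}
For each $i$ we define a distribution on $(X_s)_{s\in A_i}$. Independently in each coordinate, one uniformly chosen edge at $i$ has the value $a$, and the other sources in $A_i$ have the value $1$. Under this distribution let $I_{ie}=I(Y_i;X_e)$. We have $H(X_e)=r\eta$, where $\eta$ is the binary entropy of $1/d$ and $d\eta\le\log(3d)$. Subadditivity of entropy gives
\begin{equation}
\label{eq:local}
H(Y_i)\ge r\log d-\sum_{e\ni i}H(X_e\mid Y_i)=r\log d-rd\eta+\sum_{e\ni i}I_{ie}.
\end{equation}

Fix $e=\{i,j\}$. The distributions for $i$ and $j$ agree on $X_e$. Couple them so that they are independent given $X_e$, and set the sources outside $A_i\cup A_j$ to $1$. The product is $a$ in the coordinates where $X_e$ is $a$, and it is $a^2$ in the others. Hence $(Y_i,Y_j)$ determines $X_e$, and (F2) gives $I_{ie}+I_{je}\ge r\eta$. The coupling depends on $e$, but the numbers $I_{ie}$ depend only on the distribution for $i$. Averaging \eqref{eq:local} over $i$, we get $l\log m\ge r(\log d-d\eta/2)\ge\frac r2\log(d/3)$.
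\end{proof}

\subsection{Achievability schemes}
A graph has an orientation with all in-degrees at most an integer $k$ if and only if $|E(U)|\le k|U|$ for all $U$ \cite{hakimi65}. We fix an orientation with in-degrees at most $\lceil\rho\rceil$. Both schemes below are described for one coordinate and are applied to each coordinate separately.

\subsubsection{Network code for Clifford monoids}
The \emph{block} of $j$ consists of the source $j$ followed by the edges leaving $j$. A \emph{block order} lists the blocks one after another.

\begin{theorem}
\label{thm:clifford}
If $M$ is a Clifford monoid and the sources are in a block order, then $\tau\le\log\sum_f|\Gamma_f|^{1+\lceil\rho\rceil}$. Consequently, if $\rho$ is an integer,
\begin{equation}
\label{eq:clifford}
C=\frac{\log m}{\log\sum_f|\Gamma_f|^{1+\rho}},
\end{equation}
and no order has a larger capacity. If $M$ is also commutative, these statements hold for every order.
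\end{theorem}
\begin{proof}
Suppose first that bottleneck $j$ sends the product of its block and the value of each edge entering $j$. Then $t_j$ is satisfied, and $t_\star$ multiplies the block products. For an edge $e$ directed from $i$ to $j$, terminal $t_e$ discards the copy of $X_e$ sent by $j$. What it retains covers each source exactly once by intervals, so it is also satisfied.

Now let $f_j=\prod_{s\in A_j}X_s^0$, and let bottleneck $j$ multiply each element that it sends by $f_j$. The $f_j$ are central idempotents, and multiplying the demanded product by $f_j$ does not change it. So the terminals still obtain the right answer. The at most $1+\lceil\rho\rceil$ elements sent by $j$ now lie in the single group $\Gamma_{f_j}$, which gives the bound on $\tau$. Equation \eqref{eq:clifford} and the optimality of the order follow from Theorem \ref{thm:subgroups}.
\end{proof}

\subsubsection{Network code for tame monoids}
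The \emph{outline} of a tuple $x\in M^k$ records, for each $a\in M$, the number of occurrences of $a$ and the positions of its first $m$ and last $m$ occurrences. The recorded positions are \emph{outer} and the rest are \emph{inner}. There are at most $2m^2$ outer positions and at most $(k+1)^{2m^2+m}$ outlines.

For a nonempty $\Sigma\subseteq M$, write $b\equiv_\Sigma b'$ if $\alpha b\beta=\alpha b'\beta$ for all $\alpha,\beta\in\bigcap_{a\in\Sigma}J_a$. This is a congruence because the intersection is an ideal. Let $\mathcal U_\Sigma$ be the group of units of $M/{\equiv_\Sigma}$. The following claim is proved in the Appendix.

\begin{claim}
\label{cl:tame}
Let $M$ be tame. (a) Tuples with the same outline are equivalent. (b) The class of each $a\in\Sigma$ belongs to $\mathcal U_\Sigma$, and $|\mathcal U_\Sigma|\le g$.
\end{claim}

Part (b) restores subtraction at the inner positions. Let $x^j$ be the ordered tuple $(X_s)_{s\in A_j}$. For an inner position $e$ of $x^j$, let $\Sigma_e$ be the set of elements that occur in $x^j$ at least $m$ times before $e$ and at least $m$ times after $e$. It contains $X_e$ and is determined by the outline of $x^j$. Bottleneck $j$ sends the following.
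\begin{enumerate}
\item The outline of $x^j$.
\item The outline of $x^j$ with all edges entering $j$ replaced by $1$.
\item For each outer edge $e$ entering $j$, the outline of $x^j$ with $X_e$ replaced by $1$.
\item For each inner edge $e$ entering $j$, the class of $X_e$ in $\mathcal U_{\Sigma_e}$.
\end{enumerate}

\begin{theorem}
\label{thm:tame}
If $M$ is tame, then for every graph and order,
\[
(1+\rho)\log g\le\tau\le\lceil\rho\rceil\log g+(2m^2+2)(2m^2+m)\log(\Delta+2).
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm:subgroups}. The message above consists of at most $2m^2+2$ outlines and at most $\lceil\rho\rceil$ group elements, and item 1 determines the format of the rest. This gives the upper bound, provided that the terminals can decode.

Suppose that a word interleaves several tuples, at disjoint positions, with some known factors. By Claim \ref{cl:tame}(a), we may replace the tuples one at a time by any tuples with the same outlines. So the value of the word can be computed from the outlines. Terminal $t_j$ applies this to item 1. Terminal $t_\star$ applies it to item 2 of all bottlenecks, in which every source is retained exactly once.

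Let $e$ be directed from $i$ to $j$. Consider the word that interleaves $x^i$, $x^j$ and the sources received directly by $t_e$. In it the position $e$ is doubled, and we put the copy belonging to $x^i$ first. If $e$ is outer in $x^j$, the terminal uses item 3 in place of $x^j$, which removes the second copy. If $e$ is inner, item 4 lets it choose $c\in M$ with $X_ec\equiv_{\Sigma_e}1$. It inserts $c$ after the second copy. The parts of the word before and after this factor $X_ec$ belong to $J_a$ for every $a\in\Sigma_e$, so the factor can be deleted. In both cases the word has the demanded value, and $t_e$ computes it from the outlines.
\end{proof}

\subsection{Classification}
\begin{theorem}
\label{thm:class}
Let $M$ be a finite monoid with $m\ge2$ elements. For all $d$-regular simple graphs with $d\ge2$ and all orders of the sources, the following hold with constants depending only on $M$.
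\begin{enumerate}
\item If $M$ is a semilattice, then $C=1$.
\item If $M$ is tame, $g=1$ and $M$ is not a semilattice, then $C=\Theta(1/\log d)$.
\item If $M$ is tame and $g\ge2$, then $C=\log m\big/\big(\frac d2\log g+O(\log d)\big)$.
\item If $M$ is not tame, then $C=\Theta(1/d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We always have $\log m\le\tau\le(d+1)\log m$, since a bottleneck can forward all of its inputs. In case 1 each bottleneck sends $P_i$, and repeated factors do no harm. In case 2, $M$ is noncommutative or has an element that is not idempotent. So Lemma \ref{lem:order} or Lemma \ref{lem:idem} gives $\tau=\Omega(\log d)$, and Theorem \ref{thm:tame} gives $\tau=O(\log d)$. Case 3 is Theorem \ref{thm:tame}, and case 4 follows from Lemma \ref{lem:order}.
\end{proof}

\begin{corollary}
\label{cor:all}
Let $C_N$ be the infimum of the capacity over all connected product-networks with $N\ge6$ sources. Then $C_N=1$ in case 1 of Theorem \ref{thm:class}, $C_N=\Theta(1/\log N)$ in case 2, and $C_N=O(N^{-1/2})$ in cases 3 and 4.
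\end{corollary}
\begin{proof}
For the upper bounds, take the largest complete graph whose network has at most $N$ sources. Its degree is $\Theta(\sqrt N)$. Join the remaining sources directly to all terminals. This does not increase the capacity, as these sources can be set to $1$.

In case 1, rate one is achieved on any connected network by letting each node send the product of its inputs. In case 2, Claim \ref{cl:tame}(b) gives $a\equiv_{\{a\}}1$ for every $a$. So the inner factors of the tuple of all $N$ sources can be deleted without changing its product. Let each node send, for each $a\in M$, the first $m$ and last $m$ sources with value $a$ among the sources that have a path to it. It can compute these lists from the lists on its incoming edges, since a repeated source is recognized by its name. Each terminal thus learns all outer factors and their positions. There are at most $(N+1)^{2m^2}$ messages.
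\end{proof}

\section{Comparison with existing results}
\label{sec:comp}
For an abelian group we have $\theta=0$. The program \eqref{eq:lp1}--\eqref{eq:lp3} then asks for a fractional orientation of $G$ with the least maximum in-degree, and $L^*=1+\rho$. This recovers the capacities found in \cite{tr14} for Construction 1, in particular $2/(2+d)$ for regular graphs and $1/k$ for the networks of \cite{raiDas13}, which come from $K_{2k-1}$. The results of \cite{tr14,raiDas13,tr18} do not cover the examples below.

\begin{example}
Take $G=K_3$ with the order $1,2,3,12,13,23$ in which \cite{tr14} lists the sources. The plain runs are $\{12,13\}$ at vertex $1$, $\{12\}$ and $\{23\}$ at vertex $2$, and $\{13,23\}$ at vertex $3$. Remark \ref{rem:matching}, applied to the edges $12$ and $23$, gives $L^*\ge2+2\theta/3$. The constraint at vertex $2$ gives $L^*\ge1+2\theta$.

The larger of the two bounds is attained as follows. Let $w=\max\{0,\frac12-\frac{2\theta}3\}$. Divide the edge $13$ equally between its endpoints. For the other two edges, take $u=\mu=\theta$ and $z=w$ at vertex $2$, and $u=0$ and $z=1-\theta-w$ at the other endpoint. The left side of \eqref{eq:lp3} is then $1+2\theta+2w$ at vertex $2$ and $\frac52-w$ at the other vertices. Hence
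\[
C=1/\max\{2+2\theta/3,\ 1+2\theta\}.
\]
This is $1/2$ for abelian groups, $9/22$ for the quaternion group and $1/3$ for the symmetric group $S_3$. In a block order the capacity is $1/2$ for every group, by Theorem \ref{thm:clifford}.
\end{example}

\begin{example}
Let $G$ be $d$-regular, and suppose that no two consecutive sources feed a common bottleneck. All runs are then singletons. Remark \ref{rem:matching} with $\nu=|E|$, and the solution $u=\mu=\theta$, $z=(1-\theta)/2$, give
\[
C=\frac{2}{2+(1+\theta)d}.
\]
For even $d$, a block order gives $2/(2+d)$. So the order of the factors can change the capacity by a factor approaching two.
\end{example}

\begin{example}
Keep the network from $K_{2k-1}$ and the field $\mathbb F_q$, but demand the product of the sources instead of their sum. The maximal subgroups are $\{0\}$ and $\mathbb F_q^\times$, so \eqref{eq:clifford} gives
\[
C=\frac{\log q}{\log\big(1+(q-1)^k\big)} .
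\]
For $k\ge2$ this exceeds the capacity $1/k$ of the sum. For the triangle over $\mathbb F_3$ it is $\log3/\log5$.
\end{example}

Our classification may be compared with that of Tesson and Th\'erien \cite{tt05}. In their simultaneous-message model, two parties hold alternate factors of a product and no factor is shared. The cost is constant, logarithmic or linear, and it is constant exactly for the commutative monoids. When factors are shared, the commutative monoids split into all three classes, and a commutative monoid can be far more expensive than a noncommutative one. The table gives examples on $d$-regular graphs.

\begin{center}
\begin{tabular}{lccc}
\hline
Operation & Commutative & Case of Theorem \ref{thm:class} & Capacity\\
\hline
Maximum & yes & 1 & $1$\\
Addition on $\{0,\dots,T\}$ saturating at $T\ge2$ & yes & 2 & $\Theta(1/\log d)$\\
First non-blank symbol (two symbols and a blank) & no & 2 & $\Theta(1/\log d)$\\
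Addition modulo $4$ & yes & 3 & $\sim2/d$\\
Multiplication modulo $4$ & yes & 3 & $\sim4/d$\\
Product of $2\times2$ matrices in $\{0,I,E_{11},E_{12},E_{21},E_{22}\}$ & no & 4 & $\Theta(1/d)$\\
\hline
\end{tabular}
\end{center}

In the last row the $E_{ij}$ are matrix units. All subgroups of that monoid are trivial, but \eqref{eq:tame} fails for $a=E_{12}$, $y=E_{21}$ and $\alpha=\beta=E_{11}$.

The codes in Corollary \ref{cor:all} are duplicate-insensitive synopses in the sense of \cite{nath04}. The corollary shows that in cases 3 and 4 no exact scheme of any kind can have logarithmic load on all connected networks.

\section{Conclusions and future work}
\label{sec:concl}
We have determined the capacity of the graph-based networks of \cite{tr14} over every finite group, and its order of growth on regular graphs over every finite monoid. Several finer questions remain open. We do not know the leading constant in case 2 of Theorem \ref{thm:class}, even for addition saturating at $2$. In case 4 our exact results are limited to groups and, in block orders, to Clifford monoids. For a general Clifford monoid and non-integer $\rho$, Theorems \ref{thm:subgroups} and \ref{thm:clifford} leave a gap of at most $\log g$ in the load of a block order. It would also be of interest to treat the networks of \cite{tr18}, in which two bottlenecks may share several sources.

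\section*{Appendix}
\noindent{\it Proof of Claim \ref{cl:runs}.}
(a) Process the runs in the order of their first elements. An earlier run that meets the current run contains its first element. Each source lies in at most two runs, so there is at most one such earlier run. Give the current run a color different from that one.

(b) Let $|E(U)|=\rho|U|$, and list $E(U)$ in the order of the sources. For $i\in U$, divide the edges at $i$ into maximal stretches that are consecutive in this list. Different stretches lie in different runs of $i$. Two consecutive edges of the list share at most one endpoint. So the total number of stretches is at least $2|E(U)|-(|E(U)|-1)>\rho|U|$. \hfill$\square$

\medskip
\noindent{\it Proof of Claim \ref{cl:tame}.}
(a) Consider the word $y_0x_1y_1\cdots x_ky_k$ and an inner occurrence of $a$ in $x$. Write the word as $\alpha\,y\,a\,\beta$, where the displayed $a$ is this occurrence and $\alpha$ ends with the $m$th occurrence of $a$ in $x$. Then $\alpha\in J_a$. Also $\beta\in J_a$, since $\beta$ contains the last $m$ occurrences. By \eqref{eq:tame} we may move the inner occurrence to just after $\alpha$. Do this for all inner occurrences in turn. The outer occurrences and the $y_t$ keep their relative order, and the inner occurrences of each $a$ are gathered after its $m$th occurrence. The resulting word depends only on the $y_t$ and the outline of $x$.

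(b) Let $a\in\Sigma$ and $\alpha,\beta\in J_a$. Choose $\pi\ge1$ with $a^{m+\pi}=a^m$. Since $J_a=(Ma)^{2m}M$, we can write $\alpha=\alpha_0\,ay_1\cdots ay_m$ with $\alpha_0\in J_a$. For any $\beta'\in J_a$, equation \eqref{eq:tame} lets us move the $m$ displayed factors $a$ to the right, one at a time. This gives
\[
\alpha\beta'=\alpha_0\,y_1\cdots y_m\,a^m\beta' .
\]
Taking $\beta'=\beta$ and $\beta'=a^\pi\beta$, we find that $\alpha a^\pi\beta=\alpha\beta$. Hence $a^\pi\equiv_\Sigma1$, and the class of $a$ is a unit.

Finally, let $S$ be a minimal subsemigroup of $M$ whose image in $M/{\equiv_\Sigma}$ is $\mathcal U_\Sigma$. For $s\in S$, the sets $sS$ and $Ss$ are subsemigroups of $S$ with the same image. So $sS=Ss=S$ for all $s\in S$, which means that $S$ is a group. Therefore $|\mathcal U_\Sigma|\le|S|\le g$. \hfill$\square$

\end{document}
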